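# Separating the Private Data: An Asymptotically Sharp Cheeger Inequality for the Strong Data Processing Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation technique of Zamani, Oechtering and Skoglund writes the private data as $X=(X_1,X_2)$ and spends the leakage budget on $X_2$. For the best separation, a fraction $\sigma=\min H(X_2|Y)/H(X_2)$ of the budget says nothing about the useful data $Y$. We ask how much smaller this fraction can become if an arbitrary noisy version of $X$ is leaked instead. The best noisy fraction is $\gamma=1-s^*(X;Y)$, where $s^*$ is the strong data processing constant.

We prove that $\sigma^2/56\le\gamma\le\sigma$ for every pair $(X,Y)$, with no dependence on the alphabets, and that a binary $X_2$ suffices for the first inequality. This is a Cheeger inequality for the contraction of relative entropy. We also determine the optimal constant as $\gamma\to0$. It is $3/\pi^2$ times the log-Sobolev constant of an explicit one-dimensional distribution, and it lies between $0.917$ and $0.988$. The comparison extends to every leakage level, and it gives the largest possible gain from separating many samples jointly.

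## I. Introduction

Let the random variable (RV) $X$ be private and let $Y$ be useful data correlated with it. An agent who sees both releases a RV $U$, aiming for large $I(Y;U)$ subject to $I(X;U)\le\epsilon$. One way to build $U$ is to take a perfectly private release $\bar U$ and append a RV $W$, generated from $X$, which carries all of the leakage. This paper is about the choice of $W$.

In [2], perfectly private releases are constructed from functional representations. In [3], a randomized response over $X$ is appended to them. In [1], $X$ is first separated as $(X_1,X_2)$ and the randomized response is taken over $X_2$ only. The resulting bound $L_4^\epsilon$ depends on the separation through the number
$$\sigma=\min_{X=(X_1,X_2)}\frac{H(X_2|Y)}{H(X_2)}.$$
This raises a question that is not considered in [1]: if every separation is poor, can a noisy $W$ still be good? For a noisy $W$ the corresponding number is $\gamma=1-s^*$, where $s^*$ is the strong data processing constant [7], [8].

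Three lines of work bear on this question. First, by [7], [9], [10], both $\sigma$ and $\gamma$ vanish exactly when $X$ and $Y$ have a nonconstant common function. In [11], approximate common functions are studied and related to conductance and maximal correlation, and the possible gain from using many samples is raised as an open problem. The related restriction of the information bottleneck to deterministic maps is studied in [12].

Second, the Strong Functional Representation Lemma (SFRL) [4] and its recent refinements [5], [6] turn a noisy $W$ into a random function of $X$. Their additive error is small relative to $I(W;X)$ only when $I(W;X)$ is large, whereas $\gamma$ is in general approached only as $I(W;X)\to0$.

Third, the classical Cheeger inequality [13], [14] relates cuts to the spectral gap, and in [15] isoperimetric bounds on the log-Sobolev constant are obtained. A log-Sobolev inequality gives a lower bound on $\gamma$ [16], [17]. However, the spectral gap and the log-Sobolev constant can each differ from $\gamma$ by a factor of order $\log|\mathcal X|$.

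In the present work we show that $\sigma$ plays the same role for $\gamma$ as conductance does for the spectral gap. Theorem 1 gives $\sigma^2/56\le\gamma\le\sigma$. Theorem 2 identifies the optimal constant for small $\gamma$, which is attained by logistic noise. Theorem 3 treats an arbitrary leakage level. Section IV compares the results with the earlier approaches.

Two ingredients of the proofs are borrowed. Rounding a function to a level set on either side of its median is the classical Cheeger argument. Integrals of entropies of level sets appear in the functional information of [4], [5], [19]. The new step is to weight each level set according to both its height and its probability.

## II. System Model and Problem Formulation

The RVs $X$ and $Y$ have finite alphabets, $|\mathcal X|\ge2$, and $P_X$ has full support. Logarithms are natural unless stated otherwise. We write $h$ for the binary entropy function and put $\phi(t)=t\log t-t+1$.

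Let $\bar U$ be independent of $X$ with $H(Y|X,\bar U)=0$. Let $W$ be generated from $X$ alone, and let $U=(\bar U,W)$. Then $I(X;U)=I(X;W)$, and the chain rule gives
$$I(Y;U)=H(Y|X)+I(W;X)-I(X;U|Y),$$
$$I(W;X|Y)\le I(X;U|Y)\le I(W;X|Y)+I(X;\bar U|Y).$$
The last term does not depend on $W$. We call $I(W;X|Y)=I(W;X)-I(W;Y)$ the *wasted leakage* of $W$.

If $\epsilon\le H(X_2)$ and $W$ reveals $X_2$ with probability $\epsilon/H(X_2)$, the leakage is $\epsilon$ and the waste is $\epsilon H(X_2|Y)/H(X_2)$. This is the term minimized in $L_4^\epsilon$ of [1, Theorem 1]. We therefore compare
$$\sigma=\min_{f}\frac{H(f(X)|Y)}{H(f(X))},\qquad \sigma_b=\min_{A}\frac{H(\mathbf 1_A(X)|Y)}{h(P_X(A))},\qquad \gamma=\inf_{W-X-Y}\frac{I(W;X|Y)}{I(W;X)}.$$
Here $f$ is nonconstant, $\emptyset\ne A\subsetneq\mathcal X$, and $I(W;X)>0$. Clearly $\gamma\le\sigma\le\sigma_b\le1$.

**Remark 1.** We allow pairs $(x_1,x_2)$ of probability zero, as in Scenario 4 of [1], so $X_2$ can be any function of $X$. This is needed. Let $X$ be uniform on $n$ symbols and $Y=\mathbf 1\{X=1\}$. Then $\gamma=0$, but every separation that fills its grid has ratio at least $1-h(1/n)/\log2$.

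**Remark 2.** Our results compare choices of $W$. We do not claim that releases of the form $(\bar U,W)$ are optimal among all kernels $P_{U|XY}$.

## III. Main Results

We recall two known results and then prove a lemma on level sets. For a function $r\ge0$ on $\mathcal X$ and a distribution $Q$, let
$$\mathrm{Ent}_Q(r)=\mathbb E_Q\phi(r)-\phi(\mathbb E_Qr),\qquad \mathrm{Ent}(r)=\mathrm{Ent}_{P_X}(r).$$
Put $m_Y=\mathbb E[r(X)|Y]$ and $\mathcal E(r)=\sum_yP_Y(y)\,\mathrm{Ent}_{P_{X|Y=y}}(r)$.

**Lemma 1** (SFRL [4]). *There is a RV $\bar U$ independent of $X$ such that $H(Y|X,\bar U)=0$ and, in bits,*
$$I(X;\bar U|Y)=H(Y|\bar U)-I(X;Y)\le\log_2(I(X;Y)+1)+4.$$

**Lemma 2** ([7], [8]). *Let $s^*=\sup_{Q_X\ne P_X}D(Q_Y\|P_Y)/D(Q_X\|P_X)$, where $Q_Y$ is the image of $Q_X$ under $P_{Y|X}$. Then*
$$\gamma=1-s^*=\inf_r\frac{\mathcal E(r)}{\mathrm{Ent}(r)},\tag{1}$$
*where the infimum is over nonconstant $r>0$. The constant $s^*$ is at least the squared maximal correlation, and it is the same for $n$ i.i.d. copies of $(X,Y)$ as for one.*

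Given $r>0$, define
$$A_t=\{r>t\}\ \ (t\ge1),\qquad A_t=\{r<t\}\ \ (0<t<1),\qquad p_t=P_X(A_t),\qquad a_t=|\log t|.$$
Integrals in $t$ are over $(0,\infty)$ unless indicated. Note that $\mathbb E\phi(r)=\int a_tp_t\,dt$.

**Lemma 3.** *For every $r>0$ and every measurable weight $\omega_t\ge0$,*
$$\sigma_b\int\omega_th(p_t)\,dt\le\mathcal E(r)+\mathbb E\int\omega_t\log\left(1+e^{-|\log(t/m_Y)|/\omega_t}\right)dt,\tag{2}$$
*where the last integrand is zero if $\omega_t=0$.*

*Proof.* Fix $y$, and let $Q=P_{X|Y=y}$ and $m=\mathbb E_Qr$. Put $q_t=Q(r>t)$ for $t\ge m$ and $q_t=Q(r<t)$ for $t<m$. Then
$$\mathrm{Ent}_Q(r)=\mathbb E_Q\int_m^r\log(t/m)\,dt=\int|\log(t/m)|\,q_t\,dt.$$
Moreover, $h(q_t)=h(Q(A_t))$ for all but finitely many $t$. Gibbs' inequality gives $h(q)\le zq+\log(1+e^{-z})$ for all real $z$. Take $z=|\log(t/m)|/\omega_t$, multiply by $\omega_t$, integrate, and average over $y$. The claim follows from $H(\mathbf 1_{A_t}(X)|Y)\ge\sigma_bh(p_t)$. ∎

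**Theorem 1.** *For every pair $(X,Y)$,*
$$\frac{\sigma_b^2}{56}\le\gamma\le\sigma\le\sigma_b.$$

*Proof.* The complete proof is in Appendix A. The idea is to apply (2) with $\omega_t$ proportional to $\min\{1,a_tp_t/h(p_t)\}$. This weight makes the integral on the left comparable to $\mathrm{Ent}(r)$. It also makes the error at levels far from $m_Y$ smaller than a power of $p_t$, which removes the dependence on the alphabet. ∎

**Remark 3.** The proof uses only level sets of $r$, so it is constructive. Sort $\mathcal X$ by the value of $r$ and test the at most $|\mathcal X|-1$ threshold cuts. One of them has ratio at most $\sqrt{56\,\mathcal E(r)/\mathrm{Ent}(r)}$.

We next find the optimal constant for small $\gamma$. Let $\Lambda$ be the largest number such that
$$\Lambda\,\mathrm{Ent}(R)\le\int_0^1\frac{h(u)^2R'(u)^2}{2R(u)}\,du\tag{3}$$
for all smooth $R>0$ on $[0,1]$ whose derivative has compact support in $(0,1)$. Here $\mathrm{Ent}$ is taken under the uniform distribution. Thus $\Lambda$ is the log-Sobolev constant of the law on $\mathbb R$ whose distribution function solves $F'=h(F)$. Define
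$$\kappa=\frac{3\Lambda}{\pi^2}.$$

**Theorem 2.**

(i) *For every $\eta>0$ there is $\gamma_0>0$ such that every pair with $\gamma\le\gamma_0$, on any alphabets, satisfies $\gamma\ge(\kappa-\eta)\sigma_b^2$.*

(ii) *There is a sequence of pairs, with $X$ uniform, for which $\gamma\to0$ and $\gamma/\sigma^2\to\kappa$.*

(iii) *We have*
$$0.917<\frac{6\log^22}{\pi}\le\kappa\le\frac3{\pi^2}\cdot\frac{4\zeta(3)-\pi^2/3}{\pi^2/4-2}<0.988.$$

*Proof.* The three parts are proved in Appendices B, C and D. For (i), we show that nearly optimal functions in (1) cannot keep their entropy on rare sets, and we then pass to the limit in (2). For (ii), $Y$ has the law with $F'=h(F)$, and $X$ is a fine quantization of $Y$ plus small logistic noise. The logistic distribution arises as the equality case of Gibbs' inequality in Lemma 3. ∎

**Remark 4.** The same constant is optimal for binary and for general separations. Since $\kappa<1$, the inequality $\gamma\ge\sigma^2$ is false, although only narrowly. The constant $56$ has not been optimized. We do not know whether $\gamma\ge\kappa\sigma_b^2$ holds for all pairs, nor a closed form for $\kappa$.

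The cut in Theorem 1 may have little entropy, in which case it supports only a small $\epsilon$. Repeated cuts remove this restriction.

**Theorem 3.** *Let $W-X-Y$, with leakage $\epsilon=I(W;X)>0$ and waste $d=I(W;X|Y)$. There are two functions $V,V'$ of $X$ and an independent biased coin with the following property. If $W'$ reveals the coin, together with $V$ or $V'$ according to the coin, then*
$$I(W';X)=\epsilon,\qquad I(W';X|Y)\le15\sqrt{\epsilon d}.$$

*Proof.* Let $V_0$ be constant. Suppose that $V_i$ is a function of $X$ with $x_i=H(V_i)<\epsilon$. By the chain rule,
$$I(W;X|V_i)\ge\epsilon-x_i,\qquad I(W;X|Y,V_i)\le d.$$
Hence, for some value $v$, the pair $(X,Y)$ conditioned on $V_i=v$ has nonconstant $X$ and $\gamma\le d/(\epsilon-x_i)$. Split the cell $\{V_i=v\}$ by the cut from Theorem 1 and call the result $V_{i+1}$. Then $x_{i+1}>x_i$ and
$$H(V_{i+1}|Y)-H(V_i|Y)\le(x_{i+1}-x_i)\sqrt{\frac{56d}{\epsilon-x_i}}.$$
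Since $H(X)\ge\epsilon$, there is a first $k$ with $x_{k+1}\ge\epsilon$. Reveal $V'=V_{k+1}$ with probability $(\epsilon-x_k)/(x_{k+1}-x_k)$, and $V=V_k$ otherwise. The leakage is $\epsilon$, and the waste is at most
$$\int_0^\epsilon\sqrt{\frac{56d}{\epsilon-x}}\,dx=\sqrt{224\,\epsilon d}\le15\sqrt{\epsilon d}.\qquad∎$$

**Corollary 1.** *Let $\sigma^{(n)}$ be the value of $\sigma$ for $n$ i.i.d. copies of $(X,Y)$. Then $\sigma^{(n)}$ is nonincreasing with limit $\gamma$. Consequently $\sigma^2/56\le\sigma^{(n)}\le\sigma$ for all $n$. As $\sigma\to0$, the limit is at least $(\kappa-o(1))\sigma^2$, and $\kappa$ cannot be increased.*

*Proof.* The identification of the limit is standard, and we include the argument. Monotonicity is clear, and $\sigma^{(n)}\ge\gamma$ by Lemma 2. Given $W-X-Y$, apply Lemma 1 to $(X^n,W^n)$. We obtain $S$, independent of $(X^n,Y^n)$, such that $W^n$ is a function of $(X^n,S)$ and
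$$H(W^n|S)=nI(W;X)+O(\log n),\qquad I(W^n;Y^n|S)\ge nI(W;Y).$$
Fixing the best value of $S$ gives $\sigma^{(n)}\le I(W;X|Y)/I(W;X)+o(1)$. The other claims follow from Theorems 1 and 2. ∎

For the ratio $\sigma$, this answers the question about product distributions raised in [11, Section V]. The next corollary says that contraction of relative entropy can be checked on sets.

**Corollary 2.** *Let $\eta\ge0$. If $D(P_{Y|X\in A}\|P_Y)\le(1-\eta)\log\frac1{P_X(A)}$ for all nonempty $A$, then for all $Q_X$,*
$$D(Q_Y\|P_Y)\le\left(1-\eta^2/56\right)D(Q_X\|P_X).$$

*Proof.* Averaging the hypothesis over $A$ and its complement, with weights $P_X(A)$ and $1-P_X(A)$, gives $\sigma_b\ge\eta$. Now apply Theorem 1. ∎

## IV. Comparison

We compare the results with the earlier approaches in four scenarios.

**Scenario 1.** Let $X$ be uniform on $n$ symbols and let $Y$ be $X$ erased with probability $\eta$. Then $\gamma=\sigma=\sigma_b=\eta$, so noise gives no gain and the upper bounds in Theorem 1 are tight. The log-Sobolev constant of the chain $X\to Y\to X$ is of order $\eta/\log n$ [18]. Lower bounds on $\gamma$ that pass through it therefore vanish as $n$ grows, while Theorem 1 gives $\eta^2/56$.

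**Scenario 2.** Let $Y$ be a uniform edge of the $n$-cycle and let $X$ be a uniform endpoint of $Y$. A function with $j\ge2$ values cuts at least $j$ edges and has entropy at most $\log j$. Hence $\sigma\ge(e\log2)/n$. The maximal correlation is $\cos(\pi/n)$, so $\gamma\le\pi^2/n^2<3\sigma^2$. Noise, or joint separation of many samples, thus reduces the waste by a factor of order $n$. In particular, the square root in Theorem 3 cannot be improved.

**Scenario 3.** Replace the cycle by a regular expander on $n$ vertices. The conductance and the spectral gap are bounded away from zero, but
$$\gamma\le\sigma\le H(X|Y)/H(X)=\log2/\log n.$$
Thus Theorem 1 would be false with conductance in place of $\sigma_b$.

**Scenario 4.** Let $W$ have leakage $\epsilon$ and waste $d$, both in bits. Applying the refined SFRL of [6] to $(X,W)$ gives a random function of $X$ with entropy at least $\epsilon$ and waste at most $d+\log_2(\epsilon+2)+1$. This can be better than Theorem 3 for large $\epsilon$, but it gives no bound on the wasted fraction for $\epsilon\le3$. Theorem 3 bounds that fraction by $15\sqrt{d/\epsilon}$ at every leakage level.

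## V. Conclusion

The coefficient that governs the separation technique is a Cheeger constant for relative entropy. Noise, or joint processing of many samples, can improve it at most quadratically. For small waste the optimal constant is $\kappa=3\Lambda/\pi^2$, and binary separations achieve it.

## Appendix A

### Proof of Theorem 1

We use two elementary facts. First, $p_t$ is nondecreasing on $(0,1)$. For $c\ge0$, the substitution $t=e^{-c}s$ therefore gives
$$\int_0^1(a_t-c)_+\,p_t\,dt\le e^{-c}\int_0^1a_tp_t\,dt.\tag{4}$$
Second, with $y=\log m$,
$$\frac{\phi(m)}{m\log^2m}=\frac{e^{-y}-1+y}{y^2}=\int_0^1(1-s)e^{-sy}\,ds\quad\text{is decreasing in }m.\tag{5}$$

**Lemma 4.** *Let $r>0$, $0<\delta\le1/2$, $c=h(\delta)/\delta$ and $K\ge2$. Put*
$$N=\int_{\{p_t\le\delta\}}\min\{h(p_t),a_tp_t\}\,dt,\qquad\Psi_c(m)=m\min\left\{1,\frac{2|\log m|}{c}\right\}^2.$$
*Then*
$$(\sigma_b-2^{1-K})N\le K\mathcal E(r)+\frac{2K}{K^2-1}\,\mathbb E\Psi_c(m_Y).\tag{6}$$

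*Proof.* Let $T=\{t:0<p_t\le\delta\}$. For $t\in T$ put $\lambda_t=h(p_t)/p_t$ and $v_t=\min\{1,a_t/\lambda_t\}$, so that $N=\int_Tv_th(p_t)\,dt$. Since $h(p)/p$ is decreasing, $\lambda_t\ge c\ge\log4$. Since $\frac{1-p}p\log\frac1{1-p}\ge\log2$ for $p\le1/2$, we also have $e^{-\lambda_t}\le p_t/2$.

Apply (2) with $\omega_t=v_t\mathbf 1_T(t)/K$, multiply by $K$, and use $\log(1+x)\le x$. We obtain
$$\sigma_bN\le K\mathcal E(r)+\mathbb E\int_Tv_te^{-K|\log(t/m_Y)|/v_t}\,dt.$$
Fix $m_Y=m$ and split the integral into two parts.

If $a_t>2|\log m|$, then $|\log(t/m)|\ge a_t/2\ge v_t\lambda_t/2$. The exponential is then at most
$$e^{-K\lambda_t/2}\le\frac{p_t}2\,4^{1-K/2}\le2^{1-K}h(p_t).$$
These levels contribute at most $2^{1-K}N$.

If $a_t\le2|\log m|$, then $v_t\le w:=\min\{1,2|\log m|/c\}$. The integrand increases with $v_t$, so these levels contribute at most
$$\int_0^\infty we^{-K|\log(t/m)|/w}\,dt=\frac{2Kmw^2}{K^2-w^2}\le\frac{2K}{K^2-1}\Psi_c(m).\qquad∎$$

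To prove the theorem, assume $\sigma_b>0$ and let $r>0$ be nonconstant. Both $\mathcal E$ and $\mathrm{Ent}$ are homogeneous of degree one, so we can scale $r$ to have median $1$. Then $p_t\le1/2$ for all $t$. We use Lemma 4 with $\delta=1/2$ and $c=\log4$.

**Step 1: $\mathrm{Ent}(r)\le\frac43N$.** Let $B=\{t>1:h(p_t)<a_tp_t\}$, and write $r=\tilde r+\int_B\mathbf 1_{A_t}\,dt$. Where $r\le1$ we have $\tilde r=r$. Where $r>1$, the number $\tilde r-1$ is the length of $(1,r)\setminus B$. Since the logarithm is increasing, $\phi(\tilde r)\le\int_{(1,r)\setminus B}\log t\,dt$ at such points.

The functional $\mathrm{Ent}$ is convex and homogeneous, hence subadditive. Also $\mathrm{Ent}(\tilde r)\le\mathbb E\phi(\tilde r)$ and $\mathrm{Ent}(\mathbf 1_{A_t})\le h(p_t)$. Therefore
$$\mathrm{Ent}(r)\le\int_0^1a_tp_t\,dt+\int_1^\infty\min\{h(p_t),a_tp_t\}\,dt.$$
By (4), the first integral is at most $\frac43\int_0^1\min\{c,a_t\}p_t\,dt$. Since $cp_t\le h(p_t)$, the claim follows.

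**Step 2: $\mathbb E\Psi_c(m_Y)\le5.2N$.** Let $\Gamma(m)=\left|\int_1^m\min\{c,a_t\}\,dt\right|$. This function is convex and equals $\phi$ on $[1/4,4]$. On $[1/2,2]$ the ratio $\Gamma/\Psi_c$ is decreasing by (5). Outside this interval it equals $\Gamma(m)/m$, which is decreasing on $(0,1/2]$ and increasing on $[2,\infty)$. Its minimum is thus $\phi(2)/2>1/5.2$. By Jensen's inequality,
$$\mathbb E\Psi_c(m_Y)\le5.2\,\mathbb E\Gamma(r)=5.2\int\min\{c,a_t\}p_t\,dt\le5.2N.$$

**Step 3.** Take $K=21/\sigma_b\ge21$. Then
$$2^{1-K}+\frac{10.4K}{K^2-1}\le\frac{10.5}K=\frac{\sigma_b}2.$$
Hence (6) gives $\mathcal E(r)\ge\sigma_b^2N/42\ge\sigma_b^2\,\mathrm{Ent}(r)/56$. The theorem follows from (1). ∎

## Appendix B

### Proof of Theorem 2(i)

Inequality (3) extends to monotone, locally absolutely continuous $R\ge0$ on $(0,1)$ with finite entropy, where $0/0=0$. To see this, freeze $R$ outside $[\eta,1-\eta]$, add $\eta$, mollify, and let $\eta\to0$. Taking $R=1+\eta G$ with $G$ bounded and $\eta\to0$, and then removing the boundedness by truncation, also gives
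$$\Lambda\,\mathrm{Var}(G)\le\int_0^1h^2G'^2\,du\tag{7}$$
for monotone, locally absolutely continuous $G\in L^2(0,1)$.

Consider a sequence of pairs, and write $\gamma_n$ and $\sigma_n>0$ for their values of $\gamma$ and $\sigma_b$. Suppose that $\gamma_n\to0$ and $\gamma_n/\sigma_n^2\to\beta<\infty$. It suffices to show that $\beta\ge\kappa$.

By Theorem 1, $\sigma_n\to0$. By (1), there are functions $r_n>0$ with
$$\mathbb Er_n=1,\qquad\mathrm{Ent}(r_n)=\theta_n^2>0,\qquad\mathcal E(r_n)=\beta_n\sigma_n^2\theta_n^2,\qquad\beta_n\to\beta,$$
where $\theta_n>0$. Below, $p_t$ and $m_Y$ refer to $r_n$. In particular $\int a_tp_t\,dt=\theta_n^2$.

**Step 1: rare level sets carry little entropy.** Fix $\delta$ so small that $c=h(\delta)/\delta\ge2$. We have
$$\phi(m)\ge e^{-1}m\min\{|\log m|,\log^2m\}.$$
For $m\le e$ this follows from (5). For $m\ge e$ it holds because $(e^{-y}-1+y)/y$ is increasing. Hence $\Psi_c\le(2e/c)\phi$, and Jensen's inequality gives $\mathbb E\Psi_c(m_Y)\le2e\theta_n^2/c$.

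Apply (6) with $K=1/(\sigma_n\sqrt c)$. Since $K\to\infty$ and $2^{1-K}=o(\sigma_n)$, we get $\limsup N/\theta_n^2\le(\beta+4e)/\sqrt c$.

For $t>1$, Markov's inequality gives $p_t\le1/t$, so $a_tp_t\le h(p_t)$. For $t<1$ with $p_t\le\delta$, we use $h(p_t)\ge cp_t$ and (4). Together these give
$$\limsup_{n\to\infty}\frac1{\theta_n^2}\int_{\{p_t\le\delta\}}a_tp_t\,dt\le\frac{\beta+4e}{\sqrt c}+e^{-c}.\tag{8}$$
The right side tends to $0$ as $\delta\to0$.

**Step 2: a limiting distribution.** If $p_t>\delta$, then $t<1/\delta$. Since $\int_0^1a_t\,dt=1$ and $\int_1^\infty p_t\,dt\le1$, we have
$$\int_{\{p_t>\delta\}}a_tp_t\,dt\le1+\log(1/\delta).$$
Together with (8), this shows that $\theta_n$ is bounded.

Put $\xi_n=(r_n(X)-1)/\theta_n$. Pinsker's inequality gives $\mathbb E|\xi_n|\le\sqrt2$. Along a subsequence, $\theta_n\to\theta\ge0$ and $\xi_n\to\xi$ in distribution. Let $F_n$ and $F$ be the distribution functions of $\xi_n$ and $\xi$.

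We have $\mathbb E\phi(1+\theta_n\xi_n)/\theta_n^2=1$. As $\theta_n$ is bounded, the functions $\phi(1+\theta_nx)/\theta_n^2$ grow superlinearly in $|x|$, uniformly in $n$. So the $\xi_n$ are uniformly integrable, and $\mathbb E\xi=0$.

The substitution $t=1+\theta_nx$ gives
$$1=\int_{x>-1/\theta_n}\frac{|\log(1+\theta_nx)|}{\theta_n}\,p_{1+\theta_nx}\,dx.$$
For $|x|>M$ the probability in the integrand is at most $\sqrt2/M$. By (8), this range is negligible when $n\to\infty$ and then $M\to\infty$. On $[-M,M]$ the first factor, extended by zero, converges in $L^1$, and the second converges boundedly almost everywhere. The identity therefore passes to the limit:
$$\mathrm{Ent}(1+\theta\xi)=\theta^2\ \text{ if }\theta>0,\qquad\mathrm{Var}(\xi)=2\ \text{ if }\theta=0.\tag{9}$$

Let $\hat\xi_n=\mathbb E[\xi_n|Y]$. Pinsker's inequality given $Y$ and the Cauchy–Schwarz inequality yield
$$\mathbb E|r_n(X)-m_Y|\le\mathbb E\sqrt{2m_Y\,\mathrm{Ent}_{P_{X|Y}}(r_n)}\le\sqrt{2\mathcal E(r_n)}.$$
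So $\mathbb E|\xi_n-\hat\xi_n|\le\sigma_n\sqrt{2\beta_n}\to0$, and $\hat\xi_n\to\xi$ in distribution as well.

**Step 3: the limit of (2).** Let $\omega\ge0$ be continuous with compact support in $\mathcal I=\{x:1+\theta x>0\}$. For large $n$, apply (2) with the weight $\sigma_n\theta_n\omega(x)$ at the level $t=1+\theta_nx$, and divide by $\sigma_n^2\theta_n^2$. This gives
$$\int\omega\,h(F_n)\,dx\le\beta_n+\mathbb EJ_n(\hat\xi_n),$$
where
$$J_n(y)=\frac1{\sigma_n}\int\omega(x)\log\left(1+e^{-d_n(x,y)/(\sigma_n\omega(x))}\right)dx,\qquad d_n(x,y)=\left|\int_x^y\frac{dz}{1+\theta_nz}\right|.$$

On the support of $\omega$ we have $d_n(x,y)\ge c_1\min\{|x-y|,1\}$, with $c_1>0$ independent of $n$ and $y$. Put $c_2=c_1/\max\omega$. The range $|x-y|>1$ contributes $O(\sigma_n^{-1}e^{-c_2/\sigma_n})$ to $J_n(y)$. In the remaining range, substitute $x=y+\sigma_ns$. The new integrand is bounded by $(\max\omega)e^{-c_2|s|}$.

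Thus the $J_n$ are uniformly bounded. By dominated convergence and $\int_{\mathbb R}\log(1+e^{-|s|})\,ds=\pi^2/6$, we have $J_n(y_n)\to\frac{\pi^2}6(1+\theta y)\omega(y)^2$ whenever $y_n\to y$. The extended continuous mapping theorem now gives
$$\int\omega\,h(F)\,dx\le\beta+\frac{\pi^2}6\int(1+\theta x)\,\omega^2\,dF.\tag{10}$$
By density in $L^2(dx+dF)$ on compact intervals, (10) holds for all bounded Borel $\omega\ge0$ with compact support in $\mathcal I$.

**Step 4: duality.** Take $\omega$ to be a large multiple of the indicator of a $dF$-null set. Then (10) shows that $h(F)\,dx=w\,dF$ on $\mathcal I$ for some density $w\ge0$. This density vanishes at the atoms of $F$, and we set $w=0$ outside $\mathcal I$.

Next take $\omega=3w/(\pi^2(1+\theta x))$, restricted to a compact interval and to $\{w\le M\}$. Monotone convergence gives
$$\int_{\mathcal I}\frac{w^2}{1+\theta x}\,dF\le\frac{2\pi^2}3\beta.\tag{11}$$

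Let $G$ be the quantile function of $\xi$. If $G(s)$ is not an atom, then $F(G(s))=s$. If it is an atom, then $w(G(s))=0$. Hence, for $0<u<u'<1$,
$$G(u')-G(u)=\int_{(G(u),G(u'))}\frac w{h(F)}\,dF=\int_u^{u'}\frac{w(G(s))}{h(s)}\,ds.$$
So $G$ is locally absolutely continuous, and $hG'=w\circ G$ almost everywhere.

If $\theta>0$, apply (3) to $R=1+\theta G$. By (9) and (11), $\Lambda\theta^2\le\theta^2\pi^2\beta/3$. If $\theta=0$, then (7), (9) and (11) give $2\Lambda\le2\pi^2\beta/3$. In both cases $\beta\ge\kappa$. ∎

## Appendix C

### Proof of Theorem 2(ii)

Let $Y$ have the distribution function $F$ defined by $F^{-1}(u)=\int_{1/2}^udv/h(v)$. Its density $F'=h(F)$ is smooth and positive on $\mathbb R$. Let $L$ be independent of $Y$, with the logistic distribution function $\Sigma(x)=1/(1+e^{-x})$ and variance $\pi^2/3$.

For small $\delta>0$, put $Z=Y+\delta L$ and $n=\lceil\delta^{-3}\rceil$. Divide $\mathbb R$ into $n$ intervals of equal probability under $Z$, and let $X$ be the index of the interval containing $Z$. We make $Y$ finite at the end of the proof.

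**Step 1: every separation has ratio at least $(1-o(1))\pi^2\delta/3$.** For a Borel set $A$, let $q(y)=\Pr\{y+\delta L\in A\}$. Differentiating the logistic density gives
$$\delta q'(y)=\mathbb E\left[\mathbf 1_A(y+\delta L)\,(2\Sigma(L)-1)\right].$$
Since $\Sigma(L)$ is uniform on $[0,1]$,
$$\delta|q'|\le\int_{1-q}^1(2u-1)\,du=q(1-q).\tag{12}$$

Fix $s\in(0,1/2)$, and let $X_2$ be a nonconstant function of $X$. As $\pi^2/3<4$, we may assume that $H(X_2|Y)\le4\delta H(X_2)$.

Give the point $y$ the label $j$ if $\Pr\{X_2=j|Y=y\}\ge1-s$. For every $y$,
$$H(X_2|Y=y)\ge1-\max_j\Pr\{X_2=j|Y=y\},\tag{13}$$
and the right side exceeds $s$ at unlabelled points. Since $4\delta\log n<s$ for small $\delta$, labelled points exist. They form a closed set, and by (12) points with different labels are at distance at least $4\delta(1-2s)$.

Call a bounded component of the unlabelled set a *transition* if its endpoints have different labels. The transitions $T_i$ form a locally finite family. Let $y_i$ minimize $F'$ on the closure of $T_i$. Extend the labels to a step function $g$ on $\mathbb R$ that changes value only at the points $y_i$. Then $g(Y)$ is almost surely determined by the indicators $\mathbf 1\{Y>y_i\}$, so
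$$H(g(Y))\le\sum_ih(F(y_i))=\sum_iF'(y_i).$$

On $T_i$, let $q(y)$ be the conditional probability of the label of the left endpoint. It passes from at least $1-s$ to at most $s$, and $H(X_2|Y=y)\ge h(q(y))$. By (12),
$$\int_{T_i}H(X_2|Y=y)F'(y)\,dy\ge\delta F'(y_i)\int_{T_i}\frac{h(q)\,|q'|}{q(1-q)}\,dy\ge\delta F'(y_i)\,\Theta_s,$$
where $\Theta_s=\int_s^{1-s}\frac{h(q)}{q(1-q)}\,dq$. Summing over $i$ gives
$$H(X_2|Y)\ge\delta\,\Theta_s\,H(g(Y)).\tag{14}$$

By (13), $\Pr\{g(Y)\ne X_2\}\le H(X_2|Y)/s\le b$, where $b=4\delta H(X_2)/s$. Fano's inequality and $H(X_2)\ge1/n$ give
$$H(X_2|g(Y))\le b\log\frac{en}b\le\frac{4\delta}s\log\left(\frac{esn^2}{4\delta}\right)H(X_2).$$
Hence $H(g(Y))\ge(1-o(1))H(X_2)$ as $\delta\to0$, uniformly in $X_2$. Since $\Theta_s\to\pi^2/3$ as $s\to0$, (14) yields
$$\sigma\ge(1-o(1))\,\frac{\pi^2\delta}3.\tag{15}$$

**Step 2: an upper bound on $\gamma$.** Let $R$ be a nonconstant test function for (3), and put $\rho=R\circ F$. Then $\rho$ is smooth, bounded and bounded away from zero, and $\rho'$ is supported in a compact interval. On that interval the density of $Z$ is bounded below, uniformly for $\delta\le1$.

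Let $r(X)$ be the value of $\rho$ at any fixed point of the cell $X$. Then $|r(X)-\rho(Z)|=O(1/n)=O(\delta^3)$. A Taylor expansion, uniform in $y$, gives
$$\mathrm{Ent}\big(\rho(y+\delta L)\big)=\frac{\pi^2\delta^2}3\cdot\frac{\rho'(y)^2}{2\rho(y)}+O(\delta^3).$$
Since $\rho'=(R'h)\circ F$, we obtain
$$\mathcal E(r)=\frac{\pi^2\delta^2}3\int_0^1\frac{h^2R'^2}{2R}\,du+O(\delta^3),\qquad\mathrm{Ent}(r)\to\mathrm{Ent}(R).$$

Now replace $Y$ by a finite quantization, fine enough to change $\mathcal E(r)$ by at most $\delta^3$. This is possible by martingale convergence. Quantization can only increase $H(X_2|Y)$, so (15) remains valid.

Let $R$ approach optimality in (3), and let $\delta\to0$ sufficiently fast. By (1) and (15),
$$\gamma\le(\Lambda+o(1))\frac{\pi^2\delta^2}3\le(\kappa+o(1))\,\sigma^2.$$
In particular $\gamma\to0$, and part (i) supplies the matching lower bound. ∎

## Appendix D

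### Proof of Theorem 2(iii)

For the upper bound, take $G(u)=\arcsin(2u-1)$ in (7). Then $\mathrm{Var}(G)=\pi^2/4-2$ and $G'^2=1/(u(1-u))$, so
$$\int_0^1h^2G'^2\,du=2\int_0^1\frac{u\log^2u}{1-u}\,du+2\int_0^1\log u\,\log(1-u)\,du=4\zeta(3)-\frac{\pi^2}3.$$

For the lower bound, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=\varphi\circ\Phi^{-1}$. The Gaussian log-Sobolev inequality [20] states that
$$\mathrm{Ent}(R)\le\int_0^1\frac{\psi^2R'^2}{2R}\,du.$$
It is therefore enough to show that $h\ge c_0\psi$ with $c_0=\sqrt{2\pi}\log2$, since this gives $\Lambda\ge2\pi\log^22$.

By symmetry, consider $\Delta=h-c_0\psi$ on $[0,1/2]$. We have $\Delta(0)=\Delta(1/2)=\Delta'(1/2)=0$ and
$$\Delta''(u)=\frac{c_0}{\psi(u)}-\frac1{u(1-u)}.$$
With $u=\Phi(x)$, the ratio $\psi(u)/(u(1-u))$ equals $\mu(x)+\mu(-x)$, where $\mu=\varphi/(1-\Phi)$ is convex [21]. So this ratio decreases on $(0,1/2]$, from $\infty$ to $4/\sqrt{2\pi}<c_0$. Hence $\Delta$ is first concave and then convex.

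On the convex part, $\Delta$ lies above its tangent at $1/2$, which is zero. On the concave part, $\Delta$ is nonnegative at both ends. Thus $\Delta\ge0$ throughout. ∎
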